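# Last-Iterate Convergence of Kaczmarz and SGD for All Right-Hand Sides at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a single sequence of $T$ Kaczmarz steps can make the residual small for every consistent right-hand side. Independent sampling cannot do this at the rate known for a fixed system. Randomized Kaczmarz has no dimension-free uniform rate, and for some matrices every choice of sampling probabilities has expected uniform error $\Omega(1/T^{3/4})$. We show that replaying sampled rows in a recursive pattern attains the uniform rate $O(\log^5T/T)$. This is optimal up to the logarithmic factor, and it depends on neither the dimensions nor the condition number. The result extends to SGD with greedy step size on quadratics and to sketch-and-project methods. The proof combines a matrix recursion for the replay pattern with a multilevel decomposition of the residual norm.

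## 1 Introduction

The Kaczmarz algorithm solves a consistent system $Ax=b$ by projecting onto one equation at a time. Steinerberger (2023) showed that a short sequence of projections produces a small residual however ill-conditioned $A$ is. Dereziński and Dong (2026a) removed a logarithm from his bound: some sequence of at most $T$ steps attains

$$\|Ax_T-b\|^2\le \|A\|_F^2\,\|x_0-x^*\|^2/T. \tag{1}$$

They also introduced *stochastic contraction processes*, and used them to improve the last-iterate rate of Randomized Kaczmarz (Strohmer and Vershynin, 2009) from the $O(1/T^{1/2})$ of Attia et al. (2025) to $O(1/T^{0.751})$. A later paper reached the optimal $O(1/T)$ (Dereziński and Dong, 2026b).

In all of these results the right-hand side is fixed before the rows are chosen. A sequence of rows multiplies the error $x_0-x^*$ by a product $\Pi$ of projections, and the randomized analyses bound the norm of $\mathbb E[\Pi^\top A^\top A\Pi]$. They leave open whether any *one* product makes the *uniform error* $\|A\Pi\|^2/\|A\|_F^2$ small. Such a product is a linear solver that can be fixed once and reused on every input, including inputs that depend on its earlier outputs. Can the sequence in (1) be chosen before $b$?

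Existing tools fall polynomially short. The bounds for cyclic Kaczmarz are uniform, but they require a full pass and, in the worst case, grow polynomially with the number of rows (Evron et al., 2022; Swartworth et al., 2023; Yu and Diakonikolas, 2026). One can instead subsample $k$ rows and run Randomized Kaczmarz on them. Up to logarithms, this gives the bound $1/k+k/T$, which is at best of order $1/T^{1/2}$. Appendix A discusses other related work.

**Our contributions.** We answer the question affirmatively, up to logarithms:

> *For every matrix $A$, a single sequence of $T$ Kaczmarz steps attains the $O(\log^5T/T)$ last-iterate rate for all right-hand sides and all starting points. It can be drawn knowing only the row norms of $A$.*

We also show that i.i.d. sampling cannot achieve this rate, even with probabilities tailored to $A$ and $T$. Our sequence tolerates adversarial noise in $b$. Run backwards, it gives a guarantee for coordinate descent that Randomized Coordinate Descent fails even on a single system.

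**Overview of our techniques.** Using a row for the first time can bring the uniform error back up to a constant, yet many distinct rows are needed. We therefore follow each sweep over a sample of rows by a forward and a backward run of the schedule built for half of that sample. A deterministic matrix recursion shows that the progress made at the different levels accumulates (Lemma 1). At each level, a random sweep dissipates a truncated version of the empirical residual in every direction (Lemma 3). Finally, a telescoping sum of ridge regression solutions bounds the true residual by these truncated residuals.

## 2 Main Result and Its Implications

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2=x^\top Mx$. Logarithms are to base 2. A *psd contraction* is a symmetric matrix with $0\preceq M\preceq I$.

**Definition 1.** Fix an integer $q\ge2$. Let $M_1,M_2,\dots$ be i.i.d. random $n\times n$ psd contractions with mean $\bar M$. For $\ell\ge0$, the *sweep* $F_\ell$ is a product of $256q2^\ell$ factors $I-M_j$. Each index $j$ is uniform on $\{1,\dots,2^\ell\}$ and independent of everything else. Set

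$$W_{-1}=I,\qquad W_\ell=W_{\ell-1}W_{\ell-1}^\top F_\ell .$$

Transposition reverses the order of the factors, so $W_\ell$ is a word of length $T_\ell=256q(\ell+1)2^\ell$ in the matrices $I-M_j$. Each word begins with the previous one. Let $\Pi_t$ be the product of the $t$ leftmost factors of the resulting infinite word. The **replay process** with horizon $T$ computes $\Delta_T=\Pi_T\Delta_0$, applying one factor per step.

A stochastic contraction process takes steps of the same kind, but draws a fresh contraction each time.

**Theorem 1.** *Suppose that $\operatorname{rank}M_1\le r$ almost surely, where $r\ge1$. For $T\ge2$ and $\delta\in(0,1/2]$, let*

$$q=\lceil\log(rT/\delta)\rceil,\qquad \Lambda=2^{26}q^3\log^2T .$$

*With probability at least $1-\delta$,*

$$\|\bar M^{1/2}\Pi_t\|^2\le\Lambda/t\qquad\text{for all }1\le t\le T. \tag{2}$$

*In particular, $\|\Delta_T\|_{\bar M}^2\le\Lambda\|\Delta_0\|^2/T$ holds simultaneously for all $\Delta_0\in\mathbb R^n$.*

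**Remark 1.** For $r=1$ and $\delta=1/T$ we have $\Lambda=O(\log^5T)$. The left side of (2) never exceeds 1, so the same rate holds in expectation. We have not optimized the constants.

**Remark 2.** The indices are drawn without looking at the matrices $M_j$. The process uses no averaging, momentum or step size schedule.

Each corollary below holds on the event (2).

### 2.1 Implications for SGD with Greedy Step Size

Let $f=\frac1m\sum_i\psi_i$, where $\psi_i(x)=\frac12\|x-x^*\|_{H_i}^2$, $0\preceq H_i\preceq\beta I$ and $\operatorname{rank}H_i\le r$. A gradient step of size $1/\beta$ on $\psi_i$ multiplies $x-x^*$ by $I-H_i/\beta$. Take $M_1=H_i/\beta$ with $i$ uniform, so that $f(x)=\frac\beta2\|x-x^*\|_{\bar M}^2$.

**Corollary 1.** *SGD with step size $1/\beta$, run in replay order, satisfies*

$$f(x_T)-f(x^*)\le\frac{\Lambda\beta\|x_0-x^*\|^2}{2T}$$

*simultaneously for all starting points $x_0$ and all common minimizers $x^*$.*

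### 2.2 Key Example: The Kaczmarz Algorithm

Let $A$ have nonzero rows $a_1^\top,\dots,a_m^\top$. The Kaczmarz step for row $i$ is

$$x\mapsto x-\frac{a_i^\top x-b_i}{\|a_i\|^2}\,a_i .$$

Take $M_1=a_ia_i^\top/\|a_i\|^2$ with probability $\|a_i\|^2/\|A\|_F^2$. Then $r=1$ and $\bar M=A^\top A/\|A\|_F^2$.

**Corollary 2.** *Simultaneously for all $x_0$ and all $b=Ax^*$, Kaczmarz in replay order satisfies*

$$\|Ax_T-b\|^2\le\frac{\Lambda\|A\|_F^2\|x_0-x^*\|^2}{T}.$$

Thus one list of $\tilde O(\|A\|_F^2/\epsilon^2)$ rows attains $\|Ax_T-b\|\le\epsilon\|x_0-x^*\|$ on every consistent system with matrix $A$. The list can be far shorter than one pass over $A$.

### 2.3 Further Implications for Sketch-and-Project Algorithms

In suitable coordinates, a sketch-and-project step (Gower and Richtárik, 2015) multiplies the error by $I-M$, where $M$ is an orthogonal projection. Theorem 1 therefore applies with $r$ equal to the sketch size.

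For coordinate descent on a psd system, let $\Delta=A^{1/2}(x-x^*)$. Take $M_1=A^{1/2}e_ie_i^\top A^{1/2}/A_{ii}$ with probability $A_{ii}/\operatorname{tr}A$, as in Leventhal and Lewis (2010). Then $\bar M=A/\operatorname{tr}A$. We may also apply the factors in the opposite order, which gives $\Delta_t=\Pi_t^\top\Delta_0$. Since (2) is invariant under transposition, we obtain two bounds.

**Corollary 3.** *Let $A$ be psd. Simultaneously for all $x_0$ and all $b=Ax^*$, coordinate descent satisfies*

$$\|Ax_T-b\|^2\le\frac{\Lambda\operatorname{tr}(A)\|x_0-x^*\|_A^2}{T}\quad\text{in replay order,}$$

$$\|x_t-x^*\|_A^2\le\frac{\Lambda\operatorname{tr}(A)\|x_0-x^*\|^2}{t}\quad\text{in the opposite order, for all }1\le t\le T.$$

Randomized Coordinate Descent has no dimension-free bound of the second kind, even in expectation for one fixed system (Remark 3 in Appendix B).

### 2.4 Connections to Inconsistent Systems

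Because (2) holds for every $t\le T$, it also controls noise that is chosen with full knowledge of the schedule.

**Corollary 4.** *For arbitrary $b$, $x_0$ and $x^*$, let $\sigma=\max_i|a_i^\top x^*-b_i|/\|a_i\|$. Kaczmarz in replay order satisfies*

$$\|A(x_T-x^*)\|\le\sqrt\Lambda\,\|A\|_F\Big(\frac{\|x_0-x^*\|}{\sqrt T}+(2+\log T)\,\sigma\Big).$$

*Proof.* Let $I-u_tu_t^\top$ be the $t$-th factor from the left, with $\|u_t\|=1$. Unrolling the steps gives

$$x_T-x^*=\Pi_T(x_0-x^*)+\sum_{t=0}^{T-1}\xi_t\,\Pi_tu_{t+1},\qquad|\xi_t|\le\sigma .$$

The first term is handled by (2). For the sum, fix a unit vector $w$ and put $v_t=\Pi_t^\top\bar M^{1/2}w$. Then $\langle v_t,u_{t+1}\rangle^2=\|v_t\|^2-\|v_{t+1}\|^2$. By Cauchy–Schwarz and (2),

$$\sum_{2^i\le t<\min\{2^{i+1},T\}}|\langle v_t,u_{t+1}\rangle|\le2^{i/2}\|v_{2^i}\|\le\sqrt\Lambda .$$

There are at most $1+\log T$ nonempty blocks of this form, and the term $t=0$ is at most 1. Taking the supremum over $w$ proves the claim. ∎

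## 3 Convergence Analysis via Matrix Recursion

We measure the progress of the sweep $F_\ell$ by the psd contraction $D_\ell=I-F_\ell F_\ell^\top$. The following deterministic lemma shows how replay combines the sweeps.

**Lemma 1.** *Define $K_{-1}=0$ and $K_\ell=2K_{\ell-1}+\frac12D_\ell$. Then $W_\ell W_\ell^\top\preceq(I+K_\ell)^{-1}$ for all $\ell\ge-1$.*

*Proof.* The case $\ell=-1$ is trivial. Suppose that $B=W_{\ell-1}W_{\ell-1}^\top\preceq(I+K_{\ell-1})^{-1}$, and write $D=D_\ell$. We must show that $B(I-D)B\preceq(I+K_\ell)^{-1}$. We may assume $B\succ0$, by replacing $B$ with $(1-\epsilon)B+\epsilon(I+K_{\ell-1})^{-1}$ and letting $\epsilon\to0$.

Let $J=B^{-1}-I$, so that $J\succeq K_{\ell-1}$. Since $I-D\preceq(I+D)^{-1}$,

$$B(I-D)B\preceq\big[(I+J)(I+D)(I+J)\big]^{-1}.$$

For any $x$, the bound $D\preceq I$ gives $\|x\|_D\le\|x+Jx\|_D+\|Jx\|$. Hence

$$\begin{aligned}x^\top(I+J)(I+D)(I+J)x&=\|x\|^2+2\|x\|_J^2+\|Jx\|^2+\|x+Jx\|_D^2\\&\ge\|x\|^2+2\|x\|_{K_{\ell-1}}^2+\tfrac12\|x\|_D^2 .\end{aligned}$$

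The right side equals $x^\top(I+K_\ell)x$, and inverting completes the induction. ∎

### 3.1 Proof of Theorem 1

We use two probabilistic estimates, both proved in Section 4. The first is a sampling bound of a standard type (cf. Rudelson and Vershynin, 2007).

**Lemma 2.** *Let $M_1,\dots,M_k$ be i.i.d. psd contractions of rank at most $r$, with mean $\bar M$ and sum $S$. With probability at least $1-rk2^{-q}$,*

$$k\bar M\preceq32q\,(I+S).$$

**Lemma 3.** *Let $M_1,\dots,M_k$ be fixed psd contractions of rank at most $r$, with sum $S$. Let $F$ be a product of $256qk$ factors $I-M_j$ with independent uniform indices. With probability at least $1-2rk2^{-q}$,*

$$S(I+S)^{-1}\preceq1024q\,(I-FF^\top).$$

**Step 1: The good event.** Let $S_\ell=\sum_{j\le2^\ell}M_j$, with $S_{-1}=0$, and let $Q_\ell=S_\ell(I+S_\ell)^{-1}$. At every level $\ell\ge0$ with $T_\ell\le T$, apply Lemma 2, and apply Lemma 3 conditionally on the sample. This gives

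$$2^\ell\bar M\preceq32q\,(I+S_\ell),\qquad Q_\ell\preceq1024q\,D_\ell . \tag{3}$$

These levels satisfy $\sum_\ell2^\ell\le T/128$, so the total failure probability is at most $3r2^{-q}T/128\le\delta$. Assume from now on that (3) holds. Its first inequality is also trivially true for $\ell=-1$.

**Step 2: Multilevel decomposition.** Fix $L\ge0$ with $T_L\le T$, and fix $x\in\mathbb R^n$. Put $z_\ell=(I+S_\ell)^{-1}x$, so that $z_{-1}=x$. Completing the square gives

$$\phi_\ell(z):=\|x-z\|^2+\|z\|_{S_\ell}^2=\|x\|_{Q_\ell}^2+\|z-z_\ell\|_{I+S_\ell}^2 .$$

Since $S_{\ell-1}\preceq S_\ell$, it follows that

$$\|z_\ell-z_{\ell-1}\|_{I+S_{\ell-1}}^2\le\phi_{\ell-1}(z_\ell)\le\phi_\ell(z_\ell)=\|x\|_{Q_\ell}^2 .$$

We also have $\|z_L\|_{I+S_L}^2\le\|x\|^2$. Now write $x=z_L+\sum_{\ell=0}^L(z_{\ell-1}-z_\ell)$, a sum of $L+2$ terms. Cauchy–Schwarz and the first part of (3) yield

$$\|x\|_{\bar M}^2\le32q(L+2)\Big(2^{-L}\|x\|^2+\sum_{\ell=0}^L2^{1-\ell}\|x\|_{Q_\ell}^2\Big).$$

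These weights are proportional to the ones produced by Lemma 1, because $K_L=\frac12\sum_{\ell=0}^L2^{L-\ell}D_\ell$. The second part of (3) therefore gives

$$\bar M\preceq2^{17}q^2(L+2)2^{-L}\,(I+K_L).$$

By Lemma 1,

$$\|\bar M^{1/2}W_L\|^2\le\|\bar M^{1/2}(I+K_L)^{-1}\bar M^{1/2}\|\le2^{17}q^2(L+2)2^{-L}. \tag{4}$$

**Step 3: All lengths.** If $t<256q$, then (2) holds because $\Lambda/t\ge1$. Otherwise choose $L$ with $T_L\le t<T_{L+1}$. Then $\Pi_t$ is $W_L$ multiplied on the right by a matrix of norm at most 1, so (4) also bounds $\|\bar M^{1/2}\Pi_t\|^2$. Finally, $t<512q(L+2)2^L$ and $L+2\le\log T$. Substituting these into (4) gives (2). ∎

### 3.2 Near-Optimality and the Need for Replay

**The rate.** If $A$ is the identity matrix of order $T+1$, any $T$ steps miss a row. The uniform error is then $1/(T+1)$, so Corollary 2 is optimal up to the factor $\Lambda$.

**The rank.** Index the coordinates by the $T$-element subsets of $\{1,\dots,2T\}$. For a uniform $i$, let $M_1$ project onto the coordinates whose subset contains $i$. Then $\bar M=I/2$ and $r\le4^T$. Any $T$ steps leave some coordinate unchanged, so the uniform error is $1/2\ge(\log r)/(4T)$. Hence no schedule can avoid a factor of $\log r$.

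**The horizon.** Let $a_j=(e_0+e_j)/\sqrt2$ for $j=1,\dots,m$, where $m\ge2T$.

- If only the rows in a set $J$ are used, the error $e_0-\sum_{j\in J}e_j$ never moves. The uniform error is then at least $1/(4|J|+4)$, so many distinct rows are needed.
- When row $j$ is first used, the initial error $e_j$ becomes $(e_j-e_0)/2$. The uniform error at that moment is at least $1/16$.

A uniform bound of order $\Lambda/t$ therefore cannot hold at every step $t$ of a run, and the horizon must be known in advance.

Finally, we show that i.i.d. sampling is polynomially slower than replay. Let $Z$ be the product of $T$ Kaczmarz factors whose rows are drawn independently from a distribution $p$. Write $\mathcal E_T(A,p)=\mathbb E\|AZ\|^2/\|A\|_F^2$.

**Theorem 2.** *Let $T\ge2$.*

*(a) For $p_i\propto\|a_i\|^2$, the supremum of $\mathcal E_T(A,p)$ over matrices with $n\ge3$ columns is $\Theta(\min\{1,n/T\})$.*

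*(b) There is a matrix $A$ with linearly independent unit rows such that $\mathcal E_T(A,p)\ge1/(540\,T^{3/4})$ for every $p$.*

For linearly independent rows, the mean projection determines $p$. Part (b) thus covers every stochastic contraction process built from the row projections of this matrix. Its rows are arranged so that every distribution fails in one of two ways. If some row is sampled too rarely, it is not solved in time. Otherwise the last step is too likely to turn a slowly decaying error into a residual. The proof is in Appendix B.

## 4 Proofs of the Sampling and Sweep Bounds

Both lemmas follow from one potential estimate. It adapts the trace-of-inverse-powers method from spectral sparsification (Batson et al., 2012; Allen-Zhu et al., 2015; Lee and Sun, 2015). We use the inequality of Lieb and Thirring (1976): for psd matrices $U,V$ and an integer $q\ge1$,

$$\operatorname{tr}(U^{1/2}VU^{1/2})^q\le\operatorname{tr}(U^qV^q).$$

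**Lemma 4.** *Let $\Psi_0,\dots,\Psi_t$ be an adapted sequence of positive definite $d\times d$ matrices, with $\Psi_0$ deterministic. Let $\mathbb E_s$ denote conditional expectation at time $s$, and let $q\ge2$ be an integer. Suppose that for each $s<t$,*

$$\Psi_{s+1}\succeq\Psi_s+P_s-N_s,\qquad0\preceq P_s,N_s\preceq\frac{\Psi_s}{8q},\qquad\mathbb E_sN_s\preceq\tfrac14\,\mathbb E_sP_s .$$

*Then $Y=\Psi_0^{-1/2}\Psi_t\Psi_0^{-1/2}$ satisfies $\mathbb E\operatorname{tr}Y^{-q}\le d$.*

*Proof.* The hypotheses are invariant under congruence, so assume $\Psi_0=I$. Let $P=\Psi_s^{-1/2}P_s\Psi_s^{-1/2}$, define $N$ likewise, and put $X=P-N$. Then

$$\|X\|\le\frac1{8q},\qquad X^2\preceq2P^2+2N^2\preceq\frac{P+N}{4q}.$$

For $|x|\le1/(8q)$, Taylor's theorem gives $(1+x)^{-q}\le1-qx+q^2x^2$. Here we used $q(q+1)/2\le\frac34q^2$ and $(1-\frac1{8q})^{q+2}\ge\frac34$. Consequently,

$$\mathbb E_s(I+X)^{-q}\preceq I-\tfrac{3q}4\,\mathbb E_sP+\tfrac{5q}4\,\mathbb E_sN\preceq I .$$

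Monotonicity of eigenvalues and the Lieb–Thirring inequality give

$$\operatorname{tr}\Psi_{s+1}^{-q}\le\operatorname{tr}\big(\Psi_s^{-1/2}(I+X)^{-1}\Psi_s^{-1/2}\big)^q\le\operatorname{tr}\big(\Psi_s^{-q}(I+X)^{-q}\big).$$

Thus $\operatorname{tr}\Psi_s^{-q}$ is a supermartingale that starts at $d$. ∎

**Proof of Lemma 2.** Apply Lemma 4 with $t=k$ and

$$\Psi_s=8qI+\sum_{j\le s}M_j+\frac{k-s}4\bar M,\qquad P_s=M_{s+1},\qquad N_s=\bar M/4 .$$

To remove the dependence on the dimension, let $h(y)=y^{-q}-1+q(y-1)$. This function is nonnegative on $(0,\infty)$. On $(0,1/2]$ it is at least $2^q-1-q/2\ge2^{q-1}$. Since $\operatorname{tr}\bar M\le r$, Lemma 4 gives

$$\mathbb E\operatorname{tr}h(Y)\le q\operatorname{tr}(\mathbb EY-I)=\frac{3qk}4\operatorname{tr}(\Psi_0^{-1}\bar M)\le\frac{3rk}{32}.$$

By Markov's inequality, $Y\succeq I/2$ with probability at least $1-rk2^{-q}$. On that event $8qI+S\succeq4qI+\frac k8\bar M$, which implies the claim. ∎

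**Proof of Lemma 3.** Each $M_j$ vanishes on $\ker S$ and preserves its orthogonal complement. We may therefore restrict to the range of $S$, whose dimension is $d\le rk$, and assume $S\succ0$. The matrix $Q=S(I+S)^{-1}$ satisfies

$$Q\preceq I,\qquad Q\preceq S,\qquad QSQ\preceq S,\qquad QM_jQ\preceq Q,\qquad M_j\preceq2Q. \tag{5}$$

The last inequality holds because $M_j^{1/2}Q^{-1}M_j^{1/2}=M_j+M_j^{1/2}S^{-1}M_j^{1/2}\preceq2I$.

*Step 1: A one-sided estimate.* Let $Z_0=I$ and $Z_{s+1}=(I-M)Z_s$, where $M$ denotes the contraction drawn at step $s+1$. Thus $\mathbb E_sM=S/k$, and $F=Z_t$ for $t=256qk$. Define

$$\rho=\frac1{128qk},\qquad\alpha_s=\frac{(1-\rho)^s}{256q},\qquad\Psi_s=I-Z_s^\top Z_s+\alpha_sZ_s^\top QZ_s .$$

Since $\|Z_s\|\le1$ and $Q\succ0$, we have $\Psi_s\succ0$ and $\Psi_s\succeq\alpha_sZ_s^\top QZ_s$.

Fix $x$, and let $z=Z_sx$ and $z'=(I-M)z$. Then

$$\|z\|^2-\|z'\|^2\ge\|z\|_M^2,\qquad\|z'\|_Q^2\ge\|z\|_Q^2-2\|z\|_M\|Qz\|_M .$$

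It follows that

$$\begin{aligned}x^\top(\Psi_{s+1}-\Psi_s)x&\ge\|z\|_M^2-2\alpha_s\|z\|_M\|Qz\|_M-\rho\alpha_s\|z\|_Q^2\\&\ge\tfrac12\|z\|_M^2-2\alpha_s^2\|Qz\|_M^2-\rho\alpha_s\|z\|_Q^2 .\end{aligned}$$

Keeping only part of the positive term, we get $\Psi_{s+1}\succeq\Psi_s+P_s-N_s$ with

$$P_s=\frac{\alpha_s}{16q}Z_s^\top MZ_s,\qquad N_s=\alpha_sZ_s^\top(2\alpha_sQMQ+\rho Q)Z_s .$$

Note that $2\alpha_0+\rho k=1/(64q)$. By (5), we have $P_s\preceq\Psi_s/(8q)$ and $N_s\preceq\Psi_s/(64q)$, and also

$$\mathbb E_sN_s\preceq\frac{\alpha_s}{64qk}Z_s^\top SZ_s=\tfrac14\,\mathbb E_sP_s .$$

Lemma 4 and Markov's inequality show that $\Psi_t\succeq\frac12\Psi_0=\frac12\alpha_0Q$ with probability at least $1-rk2^{-q}$. Since $2(1-\rho)^t\le2e^{-2}<1/3$, this implies

$$\|x\|_Q^2\le512q\big(\|x\|^2-\|Fx\|^2\big)+\tfrac13\|Fx\|_Q^2\qquad\text{for all }x. \tag{6}$$

*Step 2: Time reversal.* It remains to remove the last term of (6). The matrix $F^\top$ has the same law as $F$. So with probability at least $1-2rk2^{-q}$, inequality (6) holds for both $F$ and $F^\top$.

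Let $B=FF^\top$ and $D=I-B$. Because $0\preceq B\preceq I$ and $Q\preceq I$,

$$\begin{aligned}\|x\|^2-\|F^\top x\|^2&=\|x\|_D^2,\\ \|F^\top x\|^2-\|Bx\|^2&\le\|x\|_D^2,\\ \|Bx\|_Q^2&\le2\|x\|_Q^2+2\|x\|_D^2 .\end{aligned}$$

Apply (6) for $F^\top$ at $x$, and then for $F$ at $F^\top x$. This gives

$$\|x\|_Q^2\le\tfrac43\cdot512q\,\|x\|_D^2+\tfrac29\big(\|x\|_Q^2+\|x\|_D^2\big).$$

Rearranging yields $Q\preceq1024qD$. ∎

## 5 Conclusions

One sequence of greedy steps can serve all right-hand sides at nearly the rate known for a single one. Replay produces such a sequence, whereas i.i.d. sampling loses a power of $T$. This determines the optimal exponent, but not the logarithmic factor. For Kaczmarz, the best uniform rate lies between $1/T$ and $\log^5T/T$, and we do not know whether any logarithm is needed. We also do not claim that the exponent $3/4$ in Theorem 2(b) is sharp.

## Appendix A: Additional Related Work

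**Guarantees for a fixed problem.** For one system fixed in advance, the expected $O(1/T)$ bound of Dereziński and Dong (2026b) is sharper than ours. Schliserman and Koren (2026) obtain near-optimal last-iterate rates for smooth convex losses. Both works use i.i.d. sampling, so Theorem 2 rules out uniform versions of their bounds.

**Orderings.** Oswald and Zhou (2015) use paving to find a good permutation of the rows. Their guarantee is a contraction factor per full pass, and it depends on the condition number. Forward–backward Kaczmarz sweeps appear in Björck and Elfving (1979), but symmetrization alone does not repair the worst case of cyclic order (Xiao et al., 2019). Our recursion has the shape of a multigrid W-cycle (Hackbusch, 1985), with nested samples in place of nested grids.

**Greedy approximation.** The transpose of (2) can be read as a statement about approximating vectors by successive projections along dictionary elements. For one target in the convex hull of a dictionary, Livshits (2006) reaches the optimal exponent by revisiting earlier elements, chosen adaptively for that target. Our schedule shares the idea of revisiting, but it is fixed in advance and handles a whole ellipsoid of targets.

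## Appendix B: Lower Bounds for Independent Sampling

Throughout this appendix, $(I-G)^T$ denotes the $T$-th power of $I-G$.

**Lemma 5.** *Let $A$ have unit rows $a_1,\dots,a_m$ whose average $\bar a$ satisfies $\langle a_j,\bar a\rangle=c$ for all $j$. Let $\lambda_i$ be the eigenvalues of $G=\sum_jp_ja_ja_j^\top$, and put $\varphi(\lambda)=\lambda(1-\lambda)^{2T-2}$. Then*

$$\mathcal E_T(A,p)\ge\mathbb E\|Z^\top\bar a\|^2\ge c^2\Big(\sum_i\varphi(\lambda_i)-\max_i\varphi(\lambda_i)\Big).$$

*Proof.* The first inequality follows from $\bar a\bar a^\top\preceq A^\top A/m$. For the second, let $a$ be the row used in the last step and let $H=(I-G)^{T-1}$. Then $\mathbb E[Z^\top\bar a\mid a]=H(\bar a-ca)$. By Jensen's inequality, and since a second moment is at least the variance,

$$\mathbb E\|Z^\top\bar a\|^2\ge\mathbb E\|H(\bar a-ca)\|^2\ge c^2\big(\mathbb E\|Ha\|^2-\|H\,\mathbb Ea\|^2\big).$$

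Finally, $\mathbb E\|Ha\|^2=\operatorname{tr}(HGH)$, and $\|H\,\mathbb Ea\|^2\le\|HGH\|$ because $(\mathbb Ea)(\mathbb Ea)^\top\preceq G$. ∎

**Proof of Theorem 2(a).** The upper bound is a Frobenius norm argument of the kind used for cyclic order (see, e.g., Yu and Diakonikolas, 2026). Let $Z_t$ be a product of $t$ i.i.d. factors, and put $\eta_t=\mathbb E\|AZ_t\|_F^2/\|A\|_F^2$.

Appending a factor on the right shows that $\eta_{t+1}\le\eta_t$. Appending one on the left shows that $\eta_t=\mathbb E\|Z_t\|_F^2-\mathbb E\|Z_{t+1}\|_F^2$. Summing over $t\le T$ gives $\mathcal E_T(A,p)\le\eta_T\le n/(T+1)$. Also, $\mathcal E_T(A,p)\le1$ always.

For the lower bound, let $\epsilon=\frac14\min\{1,n/T\}$ and take an $n\times n$ matrix with

$$AA^\top=(1-\epsilon)\mathbf 1\mathbf 1^\top+\epsilon I .$$

Then $p$ is uniform and $c\ge3/4$. The matrix $G$ has $n-1$ eigenvalues equal to $\epsilon/n\le1/(4T)$, and Bernoulli's inequality gives $\varphi(\epsilon/n)\ge\epsilon/(2n)$. By Lemma 5,

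$$\mathcal E_T(A,p)\ge\mathbb E\|Z^\top\bar a\|^2\ge\frac9{16}\cdot\frac{(n-2)\epsilon}{2n}=\Omega(\min\{1,n/T\}).\qquad∎$$

**Remark 3.** Run Randomized Coordinate Descent on $\Gamma=AA^\top$ from this example, with $x_0-x^*=\mathbf 1/n$. The vector $A^\top(x_t-x^*)$ starts at $\bar a$ and is multiplied by i.i.d. Kaczmarz factors. Hence

$$\mathbb E\|x_T-x^*\|_\Gamma^2=\mathbb E\|Z^\top\bar a\|^2=\Omega(\min\{1,n/T\}),$$

although $\operatorname{tr}(\Gamma)\|x_0-x^*\|^2=1$.

**Proof of Theorem 2(b).** Let $k=\lceil2T^{1/4}\rceil$, so that $3\le k\le3T^{1/4}$ and $T\le k^4/16$. Let $C$ be the $k\times k$ matrix with unit diagonal and off-diagonal entries $-1/k$. Its smallest eigenvalue is $1/k$, and $\mathbf 1^\top C\mathbf 1=1$.

Take $k^2$ mutually orthogonal groups of unit vectors $u_{g,1},\dots,u_{g,k}$, each with Gram matrix $C$. Let $e_0$ be a unit vector orthogonal to all of them. The $m=k^3$ rows of $A$ are

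$$a_{g,j}=(e_0+u_{g,j})/\sqrt2 .$$

They are linearly independent, and Lemma 5 applies with $c\ge1/2$.

Fix $p$. Call a group *light* if its total probability is at most $2/k^2$. At least $k^2/2$ groups are light.

*Case 1: $p_{g,j}\le2/k^4$ for some row of a light group.* Let $x=u_{g,j}$. Then

$$x^\top Gx\le\frac12\Big(\frac2{k^4}+\frac1{k^2}\cdot\frac2{k^2}\Big)=\frac2{k^4}.$$

We have $\mathbb EZ=(I-G)^T$, and $(1-(1-\lambda)^T)^2\le T\lambda$ on $[0,1]$. Therefore $\|x-\mathbb EZx\|^2\le Tx^\top Gx\le1/8$. Since $\langle a_{g,j},x\rangle=1/\sqrt2$, Jensen's inequality gives

$$\mathcal E_T(A,p)\ge\frac1m\langle a_{g,j},\mathbb EZx\rangle^2\ge\frac1{8k^3}.$$

*Case 2: $p_{g,j}>2/k^4$ for all rows of all light groups.* The nonzero eigenvalues of $G$ are those of $\operatorname{diag}(p)^{1/2}AA^\top\operatorname{diag}(p)^{1/2}$. This matrix is a rank-one perturbation of the block diagonal matrix with blocks $\frac12R_g^{1/2}CR_g^{1/2}$, where $R_g=\operatorname{diag}(p_{g,1},\dots,p_{g,k})$.

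For a light group, the smallest eigenvalue of the block is at least $\frac12\cdot\frac1k\cdot\frac2{k^4}=k^{-5}$. Testing with the vector $R_g^{-1/2}\mathbf 1$ shows that it is at most

$$\frac1{2\sum_j1/p_{g,j}}\le\frac{\sum_jp_{g,j}}{2k^2}\le k^{-4}.$$

By interlacing, $G$ has at least $k^2/2-1$ eigenvalues in $[k^{-5},k^{-4}]$. On this interval, $\varphi(\lambda)\ge k^{-5}(1-2T/k^4)\ge\frac78k^{-5}$. Since $k\ge3$, Lemma 5 gives

$$\mathcal E_T(A,p)\ge\frac14\Big(\frac{k^2}2-2\Big)\frac7{8k^5}\ge\frac1{20k^3}.$$

In both cases, $\mathcal E_T(A,p)\ge1/(20k^3)\ge1/(540\,T^{3/4})$. ∎
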